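\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\gap}{\operatorname{gap}}

\title{Extragradient for Vertical Federated Learning:\\ a Proof by Expanding One Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vertical Federated Learning (VFL) trains one model on features that are spread over several devices. \citet{vfl} proved that the extragradient method solves the Lagrangian form of this problem with an $\mathcal{O}(1/K)$ duality gap. We give a self-contained proof of their theorem, with the same assumptions, stepsize and constant, in which the one-step descent inequality and its telescoping are replaced by the expansion of one square. We then observe that their variance-reduced methods are, on every sample path, interleaved recursions of the same form. The same square therefore proves their guarantees for unbiased compression, partial participation and coordinate selection, with one martingale estimate and no Lyapunov function.
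\end{abstract}

\section{Introduction}

In Vertical Federated Learning (VFL), every device sees all the samples but only some of their features. For linear models, a Lagrange multiplier separates the loss from the data, and training becomes a convex-concave saddle point problem. \citet{vfl} solve it by \texttt{ExtraGradient} \citep{korpelevich} and call the resulting method \texttt{EGVFL}. Their main theorem (Theorem 1 there) bounds its duality gap by $\mathcal{O}(1/K)$. Their Theorems 3, 5 and 6 extend this rate to versions with cheaper, randomized iterations.

Several proofs of the deterministic rate are known. \citet{vfl} estimate each block of variables separately, and note that the theory of \citet{nemirovski} applies as well. A compact form of that theory is \citet[Proposition 1]{cohen}. \citet{mokhtari} compare the method with the proximal point algorithm. The shortest argument we know comes from the hybrid proximal extragradient framework \citep{solodov,monteiro}. It derives an exact identity for the change in squared distance during one step and telescopes it; see \citet[Lemma D.1]{novoselov} for a recent statement of the identity.

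The randomized versions take much more work. They use the variance reduction of \citet{alacaoglu}, which \citet{masha} adapted to compression. The analyses of \citet{alacaoglu} and \citet{vfl} add a reference point to the Lyapunov function and derive the one-step inequality afresh. The new function telescopes only up to an error, which is bounded separately from the sampling noise. This suggests two questions:
\begin{enumerate}\itshape
\item Can the main theorem be proved without a descent inequality?
\item Can the randomized methods reuse the deterministic calculation unchanged?
\end{enumerate}

\subsection{Our contribution}

\noindent$\bullet$ \textbf{Direct proof of the main theorem.} We expand the squared norm of the sum of all the steps, shifted by a fixed vector. The cross terms bound the gap, and extrapolation pays for the diagonal terms (Theorem~\ref{th:main}). The complete proof is Appendix~\ref{app:main}. It cites no convergence result.

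\smallskip
\noindent$\bullet$ \textbf{New view of the reference points.} We measure each randomized step from the point that the algorithm is about to discard. The deterministic inequality then holds on every sample path, and all the randomness enters through one martingale (Theorem~\ref{th:vr}). We have not found this observation in the literature.

\smallskip
\noindent$\bullet$ \textbf{One proof for three modifications.} Theorems 3, 5 and 6 of \citet{vfl} follow, at their original stepsizes, from second-moment bounds. The admissible probability $p$ of refreshing the reference points grows from $p\le1/2$, which the original proofs assume, to $p\le3/4$. Some restriction is necessary: the method can diverge at $p=1$.

\subsection{Technical preliminaries}

Vectors carry the Euclidean norm, and $\|A\|=\sqrt{\lambda_{\max}(A^TA)}$ for a matrix $A$. In stepsize rules, $1/0=\infty$. We write $\E_k$ for expectation conditional on everything drawn before iteration $k$.

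\begin{definition}
A differentiable function $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz.
\end{definition}

\section{Saddle Point Problem and Extragradient}

\textbf{Reformulation.} Device $i\in\{1,\dots,n\}$ holds the block $A_i\in\R^{s\times d_i}$ of the data matrix $A=[A_1,\dots,A_n]\in\R^{s\times d}$ and the matching block $x_i$ of the model $x$. The goal is to minimize $\ell(Ax)+r(x)$, where $r(x)=\sum_i r_i(x_i)$ and the labels are absorbed into the loss $\ell$. A multiplier $y$ for the constraint $Ax=z$ gives
\begin{equation}\label{eq:spp}
\min_{(x,z)\in\R^{d+s}}\ \max_{y\in\R^s}\ \big[L(x,z,y):=\ell(z)+r(x)+\langle y,Ax-z\rangle\big].
\end{equation}
Write $v=(x,z,y)$ and fix a nonempty compact set $\cV=\mathcal X\times\mathcal Z\times\mathcal Y$. Accuracy is measured by
\[
\gap(v'):=\max_{v\in\cV}\big[L(x',z',y)-L(x,z,y')\big].
\]
The iterates need not lie in $\cV$.

\medskip
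\noindent\textbf{Basic method.} Define
\[
F(v):=\big(\nabla r(x)+A^Ty,\ \ \nabla\ell(z)-y,\ \ z-Ax\big).
\]
To evaluate $F$, the first device broadcasts $y$ and collects the vectors $A_ix_i$. With the blocks stacked, Algorithm 1 of \citet{vfl} reads as follows.

\begin{algorithm}[H]
\caption{\texttt{EGVFL} for \eqref{eq:spp}}\label{alg:eg}
\begin{algorithmic}[1]
\State \textbf{Input:} $v^0$, $\gamma>0$, $K\ge1$
\For{$k=0,\dots,K-1$}
\State $v^{k+1/2}=v^k-\gamma F(v^k)$
\State $v^{k+1}=v^k-\gamma F(v^{k+1/2})$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as:smooth}
The functions $\ell,r_1,\dots,r_n$ are convex, $\ell$ is $L_\ell$-smooth, and every $r_i$ is $L_r$-smooth.
\end{assumption}

\begin{theorem}[{\citealp[Theorem 1]{vfl}}]\label{th:main}
Under Assumption~\ref{as:smooth}, run Algorithm~\ref{alg:eg} with
$0<\gamma\le\frac12\min\big\{1;\frac1{\|A\|};\frac1{L_r};\frac1{L_\ell}\big\}$. Then
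\[
\gap(\bar v^K)\le\frac{D^2}{2\gamma K},
\]
where $\bar v^K:=\frac1K\sum_{k=0}^{K-1}v^{k+1/2}$ and $D^2:=\max_{v\in\cV}\|v^0-v\|^2$. For the largest allowed $\gamma$, the right side is at most $\big(1+\sqrt{\lambda_{\max}(A^TA)}+L_\ell+L_r\big)D^2/K$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\medskip
\noindent\textbf{Why one square?} Put $g^k=\gamma F(v^{k+1/2})$, $h^k=\gamma F(v^k)$ and $G=\sum_kg^k$. The stepsize makes $\gamma F$ nonexpansive, so $\|g^k-h^k\|\le\|h^k\|$, that is, $2\langle g^k,h^k\rangle\ge\|g^k\|^2$. Since $v^0-v^{k+1/2}=\sum_{j<k}g^j+h^k$,
\[
2\sum_k\langle g^k,v^0-v^{k+1/2}\rangle\ \ge\ 2\sum_{j<k}\langle g^j,g^k\rangle+\sum_k\|g^k\|^2=\|G\|^2 .
\]
Past steps supply the off-diagonal part of $\|G\|^2$, and extrapolation supplies the diagonal. Hence $2\sum_k\langle g^k,v^{k+1/2}-v\rangle\le2\langle G,v^0-v\rangle-\|G\|^2\le\|v^0-v\|^2$, and convexity turns this into the theorem.

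Expressing the iterates through accumulated steps is the viewpoint of dual extrapolation \citep{nesterov}. The resulting inequality is a Euclidean case of known regret bounds \citep{nemirovski,rakhlin}, and it also results from summing the one-step identities of \citet{solodov}. Compared with that argument, we use the same facts about $F$ and save only the intermediate identity and the telescoping. This is a modest gain on a proof that was already short. The larger gain comes in the next section; Table~\ref{tab} in Appendix~\ref{app:table} compares both.

\section{Family of Stochastic Modifications}

The randomized methods keep reference points $w^k$ for $x^k$ and $u^k$ for $y^k$, and refresh them with probability $p$. Exact products with $A$ and $A^T$ are needed only at these points. The corrections are replaced by cheap estimates $P^k$ and $R^k$. Algorithms 3, 5 and 6 of \citet{vfl} are all instances of Algorithm~\ref{alg:vr}.

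\begin{algorithm}[H]
\caption{\texttt{EGVFL} with reference points for \eqref{eq:spp}}\label{alg:vr}
\begin{algorithmic}[1]
\State \textbf{Input:} $v^0$, $(w^0,u^0)$, $\gamma>0$, probability $p$, $\tau=1-p$, $K\ge1$
\For{$k=0,\dots,K-1$}
\State $x^{k+1/2}=\tau x^k+pw^k-\gamma\big(A^Tu^k+\nabla r(x^k)\big)$
\State $z^{k+1/2}=z^k-\gamma\big(\nabla\ell(z^k)-y^k\big)$
\State $y^{k+1/2}=\tau y^k+pu^k+\gamma\big(Aw^k-z^k\big)$
\State Draw the estimates $P^k$ and $R^k$
\State $x^{k+1}=\tau x^k+pw^k-\gamma\big(A^Tu^k+P^k+\nabla r(x^{k+1/2})\big)$
\State $z^{k+1}=z^k-\gamma\big(\nabla\ell(z^{k+1/2})-y^{k+1/2}\big)$
\State $y^{k+1}=\tau y^k+pu^k+\gamma\big(Aw^k+R^k-z^{k+1/2}\big)$
\State Draw $b_k\sim\mathrm{Bernoulli}(p)$, independently of all earlier draws
\State $(w^{k+1},u^{k+1})=(x^k,y^k)$ if $b_k=1$, and $(w^{k+1},u^{k+1})=(w^k,u^k)$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as:est}
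Put $\delta^k=x^{k+1/2}-w^k$ and $\eta^k=y^{k+1/2}-u^k$. There is a constant $\chi\ge0$ such that, for all $k$,
\[
\E_kP^k=A^T\eta^k,\qquad \E_kR^k=A\delta^k,\qquad
\E_k\|P^k\|^2\le\chi\|\eta^k\|^2,\qquad \E_k\|R^k\|^2\le\chi\|\delta^k\|^2 .
\]
\end{assumption}

\begin{theorem}\label{th:vr}
Under Assumptions~\ref{as:smooth} and~\ref{as:est}, run Algorithm~\ref{alg:vr} with $0<p\le\frac34$ and
$0<\gamma\le\frac14\min\big\{1;\frac1{L_r};\frac1{L_\ell};\sqrt{p/\chi}\big\}$. Then
\[
\E\gap(\bar v^K)\le\frac{4D^2+D_0^2}{2\gamma K},
\]
where $\bar v^K$ and $D$ are as in Theorem~\ref{th:main} and $D_0^2:=\max_{v\in\cV}\big[\|w^0-x\|^2+\|u^0-y\|^2\big]$. For $(w^0,u^0)=(x^0,y^0)$ and the largest allowed $\gamma$, this gives
\begin{equation}\label{eq:rate}
\E\gap(\bar v^K)\le10\Big(1+\sqrt{\chi/p}+L_\ell+L_r\Big)\frac{D^2}{K}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:vr}. The idea is that the algorithm stores two pairs, $(x^k,y^k)$ and $(w^k,u^k)$, and every iteration keeps one and overwrites the other. Each storage location thus follows its own path, to which the square applies. The weights $\tau$ and $p$ in the updates are exactly the probabilities of overwriting the two locations, so the expected step is $-\gamma F(v^{k+1/2})$.

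It remains to find $\chi$ for each modification. These computations are in Appendix~\ref{app:cor}.

\subsection{Modification with unbiased compression}

\begin{definition}
A random map $Q$ is an unbiased compressor with parameter $\omega\ge1$ if $\E Q(a)=a$ and $\E\|Q(a)\|^2\le\omega\|a\|^2$ for all $a$.
\end{definition}

Here $P^k=A^TQ(\eta^k)$ and $R^k=\sum_iQ(A_i\delta_i^k)$, with fresh randomness at each iteration. We cover both regimes of the original proof: either the devices compress independently, or they share a seed and $\sum_iQ(a_i)=Q(\sum_ia_i)$.

\begin{corollary}[{\citealp[Theorem 3]{vfl}}]\label{cor:q}
With unbiased compression, Theorem~\ref{th:vr} applies with $\chi=\omega\|A\|^2$.
\end{corollary}

\subsection{Modification with partial participation}

Here $P^k=A^T\eta^k$, and one uniformly chosen device $i_k$ supplies $R^k=nA_{i_k}\delta^k_{i_k}$.

\begin{corollary}[{\citealp[Theorem 5]{vfl}}]\label{cor:pp}
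With partial participation, Theorem~\ref{th:vr} applies with $\chi=\|A\|^2+n\max_i\|A_i\|^2$.
\end{corollary}

\subsection{Modification with coordinate selection}

Let $S_m$ keep one uniformly chosen coordinate of a vector in $\R^m$, multiply it by $m$, and set the others to zero. Here $P_i^k=S_{d_i}(A_i^T\eta^k)$ and $R^k=\sum_iS_s(A_i\delta^k_i)$. The coordinates in $R^k$ are either shared by all devices or independent.

\begin{corollary}[{\citealp[Theorem 6]{vfl}}]\label{cor:coord}
With coordinate selection, Theorem~\ref{th:vr} applies with $\chi=\max\{s\|A\|^2;\ d\max_i\|A_i\|^2\}$.
\end{corollary}

In all three cases the largest allowed stepsize is the one in the cited theorem. The estimates displayed in Theorems 5 and 6 there have $n$, $s$, $d$ where \eqref{eq:rate} has their square roots, and they omit the additive $1$. Their proofs end, as ours does, with a constant multiple of $D^2/(\gamma K)$, which includes that term. We do not revisit the other variants in that paper, such as biased compression.

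\appendix

\section{Comparison Table}\label{app:table}

\begin{table}[H]
\centering\small
\caption{What each proof needs besides convexity and a Lipschitz or second-moment bound. The first four rows are deterministic and the last three are randomized. The last column counts the martingale sums whose maximum over the test set must be bounded.}\label{tab}
\smallskip
\begin{tabular}{|p{4.1cm}|p{4.7cm}|p{3.5cm}|c|}
\hline
\textbf{Proof} & \textbf{One-step distance relation} & \textbf{Summation} & \textbf{Martingales}\\
\hline
\citet[App.~B.1]{vfl} & two identities and Young's inequality for each of three blocks & telescoping & --\\ \hline
\citet{nemirovski}; \citet{cohen} & two prox inequalities and a bound on the cross term & telescoping & --\\ \hline
\citet{solodov}; \citet{monteiro} & one four-point identity & telescoping & --\\ \hline
Appendix~\ref{app:main} & none & one square & --\\
\hline\hline
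\citet[Thm.~2.5]{alacaoglu} & derived afresh, with weights & telescoping with errors & 2\\ \hline
\citet[App.~B.2]{vfl} & derived afresh, with weights & telescoping with errors & 4\\ \hline
Appendix~\ref{app:vr} & none & the same square, for each storage location & 1\\
\hline
\end{tabular}
\end{table}

The general frameworks in the table also handle constraints, which \eqref{eq:spp} does not have. \citet{alacaoglu} refresh the reference point with the new iterate. Our argument relies on the rule of \citet{vfl}, which uses the old one.

\section{Missing Proofs}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

Sums over $k$ run from $0$ to $K-1$. We state the square for arbitrary points so that it can be used again.

\begin{lemma}\label{lem:square}
Let $K\ge0$, and let $v^0,v^{1/2},v^1,\dots,v^K$ and $v$ be any points of a Euclidean space. Put $g^k=v^k-v^{k+1}$ and $h^k=v^k-v^{k+1/2}$. Then
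\[
2\sum_k\langle g^k,v^{k+1/2}-v\rangle\le\|v^0-v\|^2-\sum_k\big(\|h^k\|^2-\|g^k-h^k\|^2\big).
\]
\end{lemma}

\begin{proof}
Substitute $v^{k+1/2}=v^0-\sum_{j<k}g^j-h^k$. The terms containing $h^k$ cancel, and the right side minus the left side equals
\[
\|v^0-v\|^2-2\sum_k\langle g^k,v^0-v\rangle+\sum_k\|g^k\|^2+2\sum_{j<k}\langle g^j,g^k\rangle
=\Big\|v^0-v-\sum_kg^k\Big\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Since $L$ is convex in $(x,z)$ and affine in $y$, the gradient inequality at $v'$ gives $L(x',z',y)-L(x,z,y')\le\langle F(v'),v'-v\rangle$. The left side is convex in $v'$. By Jensen's inequality, any points $v^{k+1/2}$ with mean $\bar v^K$ therefore satisfy
\begin{equation}\label{eq:convex}
K\gap(\bar v^K)\le\max_{v\in\cV}\sum_k\langle F(v^{k+1/2}),v^{k+1/2}-v\rangle .
\end{equation}
For Algorithm~\ref{alg:eg}, the vectors of Lemma~\ref{lem:square} are $g^k=\gamma F(v^{k+1/2})$ and $h^k=\gamma F(v^k)$. Let $\alpha_x,\alpha_z,\alpha_y$ be the norms of the three blocks of $h^k=v^k-v^{k+1/2}$. Each block of $\gamma F$ is a sum of two $\frac12$-Lipschitz maps, each depending on one block of $v$. Hence
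\[
\|g^k-h^k\|^2\le\Big(\frac{\alpha_x+\alpha_y}2\Big)^2+\Big(\frac{\alpha_z+\alpha_y}2\Big)^2+\Big(\frac{\alpha_z+\alpha_x}2\Big)^2
\le\alpha_x^2+\alpha_z^2+\alpha_y^2=\|h^k\|^2 .
\]
By Lemma~\ref{lem:square}, the right side of \eqref{eq:convex} is at most $D^2/(2\gamma)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:vr}}\label{app:vr}

\begin{proof}
All iterates are square integrable, by induction from Assumptions~\ref{as:smooth} and~\ref{as:est}. The point $v^{k+1/2}$ is determined before the draws of iteration $k$. Let $a^k$ be the point that this iteration discards, and measure both steps from it:
\[
a^k=\begin{cases}(x^k,z^k,y^k),&b_k=0,\\ (w^k,z^k,u^k),&b_k=1,\end{cases}
\qquad g^k=a^k-v^{k+1},\qquad h^k=a^k-v^{k+1/2}.
\]
Since $\E_ka^k=(\tau x^k+pw^k,\ z^k,\ \tau y^k+pu^k)$, the updates and Assumption~\ref{as:est} give
\[
g^k=\gamma F(v^{k+1/2})+\xi^k,\qquad\E_k\xi^k=0 .
\]
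Put $T=\sum_k\big(\|h^k\|^2-\|g^k-h^k\|^2\big)$ and $N=\sum_k\xi^k$.

\smallskip
\emph{The square.} Fix a sample path. Store $z^0$, $(x^0,y^0)$ and $(w^0,u^0)$ in three locations. Iteration $k$ overwrites $z^k$ with $z^{k+1}$. It overwrites $(x^k,y^k)$ if $b_k=0$, and $(w^k,u^k)$ if $b_k=1$, with $(x^{k+1},y^{k+1})$. In either case the untouched pair is $(w^{k+1},u^{k+1})$, so the three locations again hold the current state.

Whenever a location is overwritten, its content changes from the corresponding part of $a^k$ to that of $v^{k+1}$. Apply Lemma~\ref{lem:square} to the successive contents of each location, taking the corresponding parts of $v^{k+1/2}$ as the half-steps. Adding the three inequalities gives
\begin{equation}\label{eq:path}
2\sum_k\langle g^k,v^{k+1/2}-v\rangle\le D^2+D_0^2-T\qquad\text{for all }v\in\cV .
\end{equation}

\smallskip
\emph{The stepsize.} Write $v^{k+1/2}-v^k=(\Delta_x,\Delta_z,\Delta_y)$. Subtracting the updates,
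\[
g^k-h^k=\gamma\big(\nabla r(x^{k+1/2})-\nabla r(x^k)+P^k,\ \ \nabla\ell(z^{k+1/2})-\nabla\ell(z^k)-\Delta_y,\ \ \Delta_z-R^k\big).
\]
The first line below follows from the stepsize rule and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ in each block. The second follows from the definition of $a^k$:
\begin{align*}
\E_k\|g^k-h^k\|^2&\le\tfrac18\big(\|\Delta_x\|^2+\|\Delta_y\|^2\big)+\tfrac14\|\Delta_z\|^2+\tfrac p8\big(\|\delta^k\|^2+\|\eta^k\|^2\big),\\
\E_k\|h^k\|^2&=\tau\big(\|\Delta_x\|^2+\|\Delta_y\|^2\big)+\|\Delta_z\|^2+p\big(\|\delta^k\|^2+\|\eta^k\|^2\big).
\end{align*}
As $\tau\ge\frac14$, we get $\E_k\|g^k-h^k\|^2\le\frac12\E_k\|h^k\|^2$. Given the past, $h^k$ depends only on $b_k$, and $g^k-h^k$ only on $(P^k,R^k)$. Their variances therefore add, and
\[
\E_k\|\xi^k\|^2\le\E_k\big[\|h^k\|^2+\|g^k-h^k\|^2\big]\le3\,\E_k\big[\|h^k\|^2-\|g^k-h^k\|^2\big].
\]
Martingale differences are orthogonal, so $\E\|N\|^2\le3\,\E T$.

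\smallskip
\emph{The gap.} Insert $\gamma F(v^{k+1/2})=g^k-\xi^k$ into \eqref{eq:convex}. By \eqref{eq:path} and $2\langle N,v-v^0\rangle\le3D^2+\frac13\|N\|^2$,
\[
2\gamma K\gap(\bar v^K)\le4D^2+D_0^2+\Big(\tfrac13\|N\|^2-T\Big)+2\sum_k\langle\xi^k,v^0-v^{k+1/2}\rangle .
\]
The term in parentheses has nonpositive mean, and the last sum has mean zero. This proves the first bound. If $(w^0,u^0)=(x^0,y^0)$, then $D_0\le D$, and \eqref{eq:rate} follows.
\end{proof}

The last step, which separates the noise from the maximizing point, is standard. It goes back to \citet{njls} and is also used by \citet{alacaoglu} and \citet{vfl}.

\subsection{Proofs of Corollaries~\ref{cor:q}--\ref{cor:coord}}\label{app:cor}

All the estimates are unbiased by construction, so we check only second moments. We drop the superscript $k$.

\begin{proof}[Proof of Corollary~\ref{cor:q}]
We have $\E_k\|P\|^2\le\omega\|A\|^2\|\eta\|^2$. With a shared seed, $R=Q(A\delta)$, so $\E_k\|R\|^2\le\omega\|A\|^2\|\delta\|^2$. With independent compressors, variances add, and $\|A_i\|\le\|A\|$ gives
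\[
\E_k\|R\|^2\le\|A\delta\|^2+(\omega-1)\sum_i\|A_i\delta_i\|^2\le\omega\|A\|^2\|\delta\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pp}]
We have $\|P\|^2\le\|A\|^2\|\eta\|^2$ and $\E_k\|R\|^2=n\sum_i\|A_i\delta_i\|^2\le n\max_i\|A_i\|^2\|\delta\|^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coord}]
The map $S_m$ is a linear unbiased compressor with $\omega=m$. The proof of Corollary~\ref{cor:q} gives $\E_k\|R\|^2\le s\|A\|^2\|\delta\|^2$. Also, $\E_k\|P\|^2=\sum_id_i\|A_i^T\eta\|^2\le d\max_i\|A_i\|^2\|\eta\|^2$.
\end{proof}

\subsection{On the range of $p$}

Theorem 3 of \citet{vfl} is stated without a condition on $p$, but its proof takes $\tau\ge\frac12$. The following example shows that the statement fails at $p=1$.

Take $n=d=s=1$, $A=0$, $\ell=r=0$, $L_\ell=L_r=1$ and no compression, so that $\gamma=\frac14$. For $\cV=[-1,1]^3$ we have $\gap(v)=|z|+|y|$. Start from $z^0=1$, with all other variables zero. When $p=1$, the state $\sigma^k=(z^k,y^k,u^k)$ satisfies
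\[
\sigma^{k+1}=\begin{pmatrix}1-\gamma^2&0&\gamma\\-\gamma&-\gamma^2&1\\0&1&0\end{pmatrix}\sigma^k .
\]
The characteristic polynomial is $(\lambda-1+\gamma^2)(\lambda^2+\gamma^2\lambda-1)+\gamma^2$. Its value at $-1$ is $\gamma^2(3-\gamma^2)>0$, so it has a root $\lambda<-1$. The first three states have the form $(1,0,0)$, $(*,-\gamma,0)$ and $(*,*,-\gamma)$, and thus span $\R^3$. A left eigenvector for $\lambda$ is therefore not orthogonal to $\sigma^0$, and $\|\sigma^k\|$ grows exponentially.

Suppose that $\gap(\bar v^K)$ were bounded in $K$. Then $z^{k+1/2}=(k+1)\bar z^{k+1}-k\bar z^k$ and $z^k=1+\gamma k\bar y^k$ would be $\mathcal O(k)$. So would $y^k=(z^{k+1/2}-z^k)/\gamma$ and $u^k=y^{k-1}$, contradicting the exponential growth. Hence the gap is unbounded.

\end{document}
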